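# Optimal Sketching of Sparse Matrices via Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided sketch compresses a $p\times p$ matrix $X$ to the $m\times m$ matrix $AXB^\top$. Dasarathy, Shah, Bhaskar and Nowak showed that a fixed matrix with at most $\Delta$ nonzeros in each row and column can be recovered from a random sketch with $m$ of order $\sqrt{\Delta p}\,\log p$. We determine the optimal sketch size. For matrices with $s$ nonzeros, at most $\Delta$ in each row and column, stable recovery requires
$$m\asymp\sqrt{s\log(ep^2/s)}+\Delta\log(ep/\Delta),$$
and at this size a single Gaussian sketch recovers all such matrices by $\ell_1$ minimization. The proof builds the dual certificate as a linear associative memory. Its main step shows that one draw of random embeddings can store every table, even a table chosen after seeing the embeddings, with the accuracy that the outer-product rule gives for a fixed table. We also determine the trade-off between sketch size and sample size for estimating a sparse covariance matrix.

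## 1 Introduction

Suppose that we want to learn which pairs among $p$ genes are correlated, using an instrument that reports only $m\ll p$ pooled measurements per sample. If the pooling matrix is $A$ and the genes have covariance $\Sigma$, then the data reveal only $A\Sigma A^\top$. More generally, *matrix sketching* asks when a sparse matrix $X$ can be recovered from $AXB^\top$.

The sketch contains $m^2$ numbers, so one hopes to recover nearly $m^2$ nonzeros. Sparsity alone does not allow this: a column with $m+1$ nonzeros can lie in the kernel of $A$. Dasarathy et al. [8] therefore introduced *distributed* sparsity, in which each row and column has at most $\Delta$ nonzeros. They proved that $\ell_1$ minimization recovers a fixed matrix of this kind, with high probability, from a random binary sketch with $m$ of order $\sqrt{\Delta p}\,\log p$. This is the best bound we know of for the problem. It leaves open the true order of $m$, and whether one sketch of that size can serve all matrices. The trade-off between $m$ and the number of samples was also left to future work.

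We answer these questions using an idea from the theory of factual recall. Nichani, Lee and Bietti [20] showed that a superposition of outer products of random $m$-dimensional embeddings stores nearly $m^2$ associations, provided that no embedding is used too often. Distributed sparsity is a condition of the same kind, and a dual certificate for $\ell_1$ minimization is a memory that stores the sign pattern of $X$.

The paper makes four contributions.

- In Section 3, we prove that a single draw of Gaussian embeddings gives a linear associative memory for every $p\times p$ table at once.
- In Section 4, we deduce that one Gaussian sketch recovers all distributed sparse matrices, stably and under noise. For the class in [8], it suffices to take $m$ of order $\sqrt{\Delta p\log(ep/\Delta)}$.
- In Section 5, we estimate a sparse covariance matrix from $n$ sketched samples at a rate corresponding to $n(m/p)^2$ uncompressed samples.
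- In Section 6, we show that no sketch or decoder improves the size in Section 4 by more than a constant factor, for any values of the parameters. We also show that the rate in Section 5 is minimax optimal when $2\le\Delta\le p^{1-\varepsilon}$ and $n$ is large enough.

## 2 Related Work

**Sketching with tensor products.** Kronecker compressed sensing [10, 15] treats $A\otimes B$ as an ordinary sensing matrix. Its guarantees cover arbitrary supports, so they are limited to $s=O(m)$. Hierarchical sparsity [22] allows more nonzeros, but one side of the sketch must be at least as large as the number of nonzero rows. For diagonal $X$, Fengler and Jung [12] reach sparsity $m^2$ up to a squared logarithm. The closest work is [8], which uses expansion in tensor products of random bipartite graphs. We reduce its number of measurements by a factor of at least $\log p$, make the guarantee uniform in $X$, and replace $\Delta p$ by the actual number of nonzeros. The sketches in [8] are sparse and binary, whereas ours are dense.

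**Associative memories.** Outer-product memories go back to Kohonen [17], and our starting point is their analysis in [20]. Two recent papers [3, 14] study the sharp capacity of a linear memory for one matching, chosen independently of the embeddings. Uniform recovery needs general tables that may depend on the embeddings.

**Widths and Gaussian processes.** For a table with one nonzero column, Theorem 1 reduces to the width estimate of Kashin and Garnaev–Gluskin [16]. Our Lemma 1 is a matrix-valued relative of the deviation inequalities in [18, 23]. It combines the Maurey–Pisier interpolation [21] with an inequality of Araki and Yamagami [1]. Repeatedly truncating and re-encoding a residual is an idea we take from Lyubarskii and Vershynin [19]. The passage from certificates to recovery is standard [13].

**Covariance from compressed samples.** Chen, Chi and Goldsmith [7] use independent rank-one measurements. Azizyan, Krishnamurthy and Singh [2] draw a fresh projection for each sample and find an effective sample size of $n(m/p)^2$. In our setting, every sample passes through the same matrix.

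## 3 Associative Memories

**Setup.** Throughout, $1\le m\le p$, and $C,c$ are positive absolute constants that may change between occurrences. A *Gaussian matrix*, of any shape, has independent $N(0,1/m)$ entries. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A *line* is a row or a column.

View the columns $a_i$ and $b_j$ of $A,B\in\mathbb R^{m\times p}$ as embeddings. A matrix $W\in\mathbb R^{m\times m}$ stores a table $T\in\mathbb R^{p\times p}$ if $a_i^\top Wb_j\approx T_{ij}$ for all $i,j$. Define the *load* of $T$ by
$$\ell(T):=\max\Big\{\text{largest Euclidean norm of a line of }T,\ \ \|T\|_F/\sqrt m\Big\}.$$

The outer-product rule is $W=\sum_{i,j}T_{ij}a_ib_j^\top=ATB^\top$. For fixed $T$ and independent Gaussian $A,B$, a variance computation like that in [20] shows that each readout is unbiased, with standard deviation $O(\ell(T)/\sqrt m)$. Our first result achieves this accuracy, up to a square root of a logarithm, for all entries of all tables.

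**Theorem 1.** *Let $A$ be Gaussian, and let $B$ be either an independent copy of $A$ or $A$ itself. With probability at least $1-6e^{-cm}$, for every $T\in\mathbb R^{p\times p}$ there exists $W\in\mathbb R^{m\times m}$ with*
$$\|A^\top WB-T\|_\infty\le C\sqrt{\frac{\log(ep/m)}{m}}\;\ell(T),\qquad \|W\|_F\le C\sqrt m\,\ell(T).$$

**Remarks.** A permutation matrix has load $\sqrt{p/m}$. Hence one set of embeddings can store any of the $p!$ permutations once $m^2\ge Cp\log p$.

The outer-product rule itself does not satisfy Theorem 1. For the diagonal table $T_{ii}=\operatorname{sign}(\langle a_1,a_i\rangle\langle b_1,b_i\rangle)$, its readout at $(1,1)$ has order $p/m$.

**Proof Sketch.** If $T=FDG^\top$ is a singular value decomposition, the outer-product rule reads $W=(AF)D(BG)^\top$. We keep this form and replace $AF$ and $BG$ by corrected factors $U$ and $V$.

Lemma 2 shows that every suitable $F$ has a bounded $U$ for which $A^\top U-F$ is no larger than Gaussian noise, in any norm chosen in advance. The outer-product rule gives the required inequality in expectation, and a deviation bound for the nuclear norm makes it uniform.

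After these corrections, the large entries of the readout error form a table with at most half the original load, suitably measured. We store that table and repeat. The full proof is in Appendix A.

## 4 Sketching Sparse Matrices

### 4.1 The Task

Fix integers $1\le\Delta\le p$ and $\Delta\le s\le\Delta p$. A set $\Omega\subset[p]^2$ is *$(s,\Delta)$-distributed* if it has at most $s$ elements, with at most $\Delta$ in each line. Write $X_\Omega$ for $X$ with its entries outside $\Omega$ set to zero, and let
$$\operatorname{tail}(X):=\min\big\{\|X-X_\Omega\|_1:\ \Omega\text{ is }(s,\Delta)\text{-distributed}\big\}.$$

Given an observation $Y$ with $\|Y-AXB^\top\|_F\le\eta$, we solve
$$\hat X\in\arg\min\big\{\|X'\|_1:\ \|AX'B^\top-Y\|_F\le\eta\big\}.\tag{1}$$

### 4.2 Gaussian Sketches Have Optimal Size

Define
$$m_*:=\sqrt{s\log(ep^2/s)}+\Delta\log(ep/\Delta).$$

**Theorem 2.** *Suppose that $Cm_*\le m\le p$, and let $A,B$ be as in Theorem 1. With probability at least $1-6e^{-cm}$, for all $X,Y,\eta$ as above, every solution of (1) satisfies*
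$$\|\hat X-X\|_1\le4\operatorname{tail}(X)+C\sqrt{s+\Delta m}\;\eta.$$
*In particular, every matrix with $(s,\Delta)$-distributed support is recovered exactly from its noiseless sketch.*

**Remarks.** The first term of $m_*$ asks for as many measurements as an unstructured sensing matrix needs. The second asks that each side of the sketch can recover one line. Thus the tensor product structure has no further cost. If $Cm_*>p$, the identity sketch already has size $O(m_*)$.

**Proof Sketch.** Store the signs of $\hat X-X$ on a distributed set in a memory $W$. Pairing $W$ with the sketch of $\hat X-X$ gives a robust null space property. See Appendix B.

## 5 Covariance Sketching

Let $\mathcal P_\Delta$ be the set of $p\times p$ covariance matrices with $\|\Sigma\|\le2$ and at most $\Delta$ nonzeros per line. We observe $A\xi_1,\dots,A\xi_n$, where the $\xi_l$ are independent $N(0,\Sigma)$ vectors. With $S=\frac1n\sum_l(A\xi_l)(A\xi_l)^\top$, we use the Dantzig selector [6]:
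$$\hat\Sigma\in\arg\min\big\{\|X\|_1:\ \|A^\top(AXA^\top-S)A\|_\infty\le\lambda\big\},\qquad\lambda=C\,\frac pm\sqrt{\frac{\log p}{n}}.$$

**Theorem 3.** *Suppose that $C\sqrt{\Delta p\log(ep/\Delta)}\le m\le p$. With probability at least $1-8e^{-cm}$, a Gaussian $A$ has the following property. For every $\Sigma\in\mathcal P_\Delta$ and $n\ge\log p$, with probability at least $1-1/p$ over the samples,*
$$\frac{\|\hat\Sigma-\Sigma\|_1}{\Delta p}\le C\,\frac pm\sqrt{\frac{\log p}{n}}.$$

**Remarks.** Above the recovery threshold, the bound depends on $m$ and $n$ only through $nm^2$. Halving the number of pooled measurements is offset by taking four times as many samples. The proof is in Appendix C.

## 6 Lower Bounds

These bounds hold for arbitrary sketching matrices and arbitrary decoders. Their proofs, in Appendix D, adapt the volume argument of [9] and the form of Fano's inequality in [11].

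**Sketch size.** Both terms of $m_*$ are necessary for stable recovery.

**Theorem 4.** *Let $A,B\in\mathbb R^{m\times p}$ and $C_0\ge1$. Suppose that a map $\mathcal R$ satisfies $\|\mathcal R(AXB^\top)-X\|_1\le C_0\operatorname{tail}(X)$ for every $X$. Then $m\ge c\,m_*/\log(2C_0)$.*

Theorems 2 and 4 show that the optimal sketch size is $\Theta(m_*)$ for all $s,\Delta,p$.

**Sample size.** The factor $p/m$ in Theorem 3 is also necessary.

**Theorem 5.** *Let $p\ge C$ and $2\le\Delta\le p/2$. For every $A\in\mathbb R^{m\times p}$ and every estimator $\hat\Sigma$, there is $\Sigma\in\mathcal P_\Delta$ such that, with probability at least $1/2$,*
$$\frac{\|\hat\Sigma-\Sigma\|_1}{\Delta p}\ge c\min\Big\{\frac pm\sqrt{\frac{\log(ep/\Delta)}{n}},\ \frac1\Delta\Big\}.$$

This matches Theorem 3, up to a factor depending only on $\varepsilon$, when $\Delta\le p^{1-\varepsilon}$ and $n\ge(\Delta p/m)^2\log p$.

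## 7 Discussion

Treating dual certificates as associative memories determines the optimal size of a two-sided sketch. Several questions remain. Lemma 1 uses Gaussian rotation invariance, and we do not know whether the binary sketches of [8] attain $m_*$. The statistical bounds leave a gap when $\Delta$ is nearly linear in $p$ or $n$ is small. It would also be interesting to extend Theorem 1 to tensors of higher order.

## A Proofs for Section 3

The standard facts (T1)–(T6) used below are stated in Appendix E.

### A.1 Correcting One Factor

Fix $q\ge1$. Let $A\in\mathbb R^{m\times p}$, $\Gamma\in\mathbb R^{p\times q}$ and $\Gamma'\in\mathbb R^{m\times q}$ be independent Gaussian matrices, and set $\Xi:=\Gamma+A^\top\Gamma'$.

If $q\le m$, then every deterministic seminorm $\chi$ satisfies
$$\mathbb E\chi(\Xi)\le3\,\mathbb E\chi(\Gamma).\tag{2}$$
Indeed, given $\Gamma'$, the covariance of $A^\top\Gamma'$ is dominated by that of $\|\Gamma'\|\,\Gamma$. Now apply (T5) and $\mathbb E\|\Gamma'\|\le2$.

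For $Y\in\mathbb R^{p\times q}$, define
$$\tilde Y:=\begin{pmatrix}AY\\Y\end{pmatrix},\qquad f_Y(A):=\|\tilde Y\|_*-\|Y\|_*.$$
The triangle inequality and monotonicity of the nuclear norm give
$$\|AY\|_*-\|Y\|_*\le f_Y(A)\le\|AY\|_*.\tag{3}$$

**Lemma 1.** *For every compact $\mathcal Y\subset\mathbb R^{p\times q}$ and either choice of sign,*
$$\mathbb E\sup_{Y\in\mathcal Y}\pm\big(f_Y(A)-\mathbb Ef_Y(A)\big)\le2\,\mathbb E\sup_{Y\in\mathcal Y}\langle Y,\Xi\rangle.$$

*Proof.* We first compute the gradient of $f_Y$. For $Y\ne0$, let $Y_0=YR$, where the columns of $R$ are an orthonormal basis of the row space of $Y$. Then $M=Y_0^\top(I+A^\top A)Y_0$ is positive definite for every $A$, and $\|\tilde Y\|_*=\operatorname{tr}M^{1/2}$. Hence $f_Y$ is smooth, with
$$\nabla f_Y(A)=AY_0M^{-1/2}Y_0^\top.$$
This is the upper right block of $(\tilde Y\tilde Y^\top)^{1/2}$, a description that also holds for $Y=0$. That symmetric matrix contains both the block and its transpose. So (T6) gives
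$$\|\nabla f_Y(A)-\nabla f_{Y'}(A)\|_F\le\|\tilde Y-\tilde Y'\|_F.\tag{4}$$

Let $A'$ be an independent copy of $A$. By Jensen's inequality and symmetry, the left side of the lemma is at most $\mathbb E\sup_Y(f_Y(A)-f_Y(A'))$.

Put $A_\theta=A\sin\theta+A'\cos\theta$. For each $\theta$, the pair $(A_\theta,\dot A_\theta)$ has the law of $(A,A')$. Integrating the derivative of $f_Y(A_\theta)$ over $[0,\pi/2]$ therefore gives
$$\mathbb E\sup_Y\big(f_Y(A)-f_Y(A')\big)\le\frac\pi2\,\mathbb E\sup_Y\langle\nabla f_Y(A),A'\rangle.$$

Condition on $A$. By (4), the last process has increments dominated by those of
$$\langle AY,\Gamma'\rangle+\langle Y,\Gamma\rangle=\langle Y,\Xi\rangle.$$
The claim follows from (T5). ∎

Define $\|F\|_\flat:=\max\{\|F\|,\|F\|_F/\sqrt m\}$, and let $\|\cdot\|_\sharp$ be its dual norm. When $q\le m$, we have $\|F\|_\flat=\|F\|$. For a norm $\phi$ on $\mathbb R^{p\times q}$, put
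$$\bar\phi(E):=\min_{E'}\big(\phi(E')+\|E-E'\|_\flat\big).$$

**Lemma 2.** *Let $\phi$ be a deterministic norm with $\mathbb E\bar\phi(\Xi)\le\omega\le10^{-3}$. With probability at least $1-e^{-m\omega^2/2}$, for every $F$ with $\|F\|_\flat\le1$ there exists $U\in\mathbb R^{m\times q}$ such that*
$$\|U\|\le288,\qquad\phi(A^\top U-F)\le864\,\omega.$$

*Proof.* We first bound $\mathbb Ef_Y(A)$ from below, using the outer-product rule $AF$. If $\|F\|_\flat\le1$, then Cauchy–Schwarz, (T2) and (T3) give
$$\langle F,Y\rangle=\mathbb E\langle AF,AY\rangle\le\mathbb E\big[\|AF\|\,\|AY\|_*\big]\le3\,\mathbb E\|AF\|\;\mathbb E\|AY\|_*\le6\,\mathbb E\|AY\|_*.$$
Thus $\mathbb E\|AY\|_*\ge\|Y\|_\sharp/6$.

Choose partial isometries $U_0,F_0$ with $\langle U_0,AY\rangle=\|AY\|_*$ and $\langle F_0,Y\rangle=\|Y\|_*$. The projection $\Pi=U_0^\top U_0$ has rank at most $m$, so $\|F_0\Pi\|_\flat\le1$. For $t\in[0,1]$, the matrix
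$$\begin{pmatrix}tU_0\\F_0(I-t^2\Pi)\end{pmatrix}$$
has operator norm at most one, since $t^2\Pi+(I-t^2\Pi)^2\preceq I$. Pairing it with $\tilde Y$ gives
$$f_Y(A)\ge t\|AY\|_*-t^2\|Y\|_\sharp.$$
Taking $t=1/12$, we obtain
$$\mathbb Ef_Y(A)\ge\|Y\|_\sharp/144.\tag{5}$$

The dual norm of $\bar\phi$ is $\max\{\phi^*,\|\cdot\|_\sharp\}$, where $\phi^*$ is dual to $\phi$. Let $\mathcal Y$ be its unit ball, and set
$$g(A):=\sup_{Y\in\mathcal Y}\big(\|Y\|_\sharp-144\|AY\|_*\big).$$
By (3), (5) and Lemma 1, $\mathbb Eg(A)\le288\omega$.

On $\mathcal Y$ we have $\|Y\|_F\le\|Y\|_\sharp\le1$. Since $\|(A-A')Y\|_*\le\|A-A'\|_F\|Y\|_F$, the function $g$ is $144$-Lipschitz. By (T1), $g(A)\le432\omega$ with the stated probability.

On this event, homogeneity gives, for every $Y$,
$$\|Y\|_\sharp-144\|AY\|_*\le432\omega\big(\phi^*(Y)+\|Y\|_\sharp\big).$$
As $432\omega\le1/2$, it follows that
$$\|Y\|_\sharp\le288\|AY\|_*+864\,\omega\,\phi^*(Y).$$
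The left side is the support function of $\{F:\|F\|_\flat\le1\}$. The right side is the support function of the compact convex set
$$\{A^\top U:\|U\|\le288\}+\{E:\phi(E)\le864\omega\}.$$
Hence the first set is contained in the second. ∎

**Lemma 3.** *If $q\le m$, every deterministic seminorm $\chi$ on $\mathbb R^{p\times q}$ satisfies*
$$\mathbb E\max_{\|U\|\le1}\chi(A^\top U)\le2\max_{\|F\|\le1}\chi(F)+6\,\mathbb E\chi(\Gamma).$$

*Proof.* Write $\chi$ as the support function of a compact set $\mathcal Y$. The two maxima equal $\max_{\mathcal Y}\|AY\|_*$ and $\max_{\mathcal Y}\|Y\|_*$, respectively.

Expanding $Y$ in its singular value decomposition gives $\mathbb E\|AY\|_*\le\|Y\|_*$. Hence (3) implies
$$\|AY\|_*\le2\|Y\|_*+f_Y(A)-\mathbb Ef_Y(A).$$
Apply Lemma 1 and (2). ∎

### A.2 Measuring the Readout Error

Let $\kappa\in(0,1/2]$ be a constant, to be fixed at the end of Section A.3. Until then, the constants $C$ do not depend on $\kappa$.

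Set $r=\lfloor\kappa^2m\rfloor$, and assume for now that $r\ge\log(ep)$. Let $k$ be the largest integer in $[1,p]$ with $k\log(ep/k)\le r$, and put $L=\log(ep/k)$. Then
$$k\le kL\le r\le\kappa^2m,\qquad\log\frac{ep^2}{kr}\le2L.\tag{6}$$

For a vector $x$, let $\|x\|_{[k]}$ be the Euclidean norm of its $k$ largest entries in absolute value. For a matrix $E$ with $p$ rows, let
$$\|E\|_{(k)}:=\max_{\|y\|_2\le1}\|Ey\|_{[k]}.$$
This is the largest operator norm of a submatrix of $k$ rows. By (T3) and (T4), a Gaussian $p\times q$ matrix satisfies
$$\mathbb E\|\Gamma\|_{(k)}\le C\kappa+\sqrt{q/m}.\tag{7}$$

For $M\in\mathbb R^{p\times p}$, define
$$N(M):=\max\big\{\|M_\Omega\|_F:\ \Omega\text{ is }(kr,k)\text{-distributed}\big\},$$
$$K(M):=\max\Big\{\max_{\text{lines }x\text{ of }M}\|x\|_{[k]},\ \ N(M)/\sqrt r\Big\}.$$
Both are norms and are invariant under transposition. Summing over rows gives
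$$N(XE^\top)\le\|X\|_F\,\|E\|_{(k)}.\tag{8}$$
Also, if the entries of $M$ are centered Gaussian variables with variances at most $\tau^2/m$, then (T4) and (6) give
$$\mathbb EN(M)\le C\tau\kappa\sqrt r.\tag{9}$$

Let $\mathcal D$ be the set of $r\times r$ diagonal matrices with integer entries satisfying
$$2\sqrt k\ge D_1\ge\dots\ge D_r\ge1,\qquad\|D\|_F\le2\sqrt r.$$
These are nonincreasing sequences with values in $[2r]$, so $|\mathcal D|\le8^r$. For $E\in\mathbb R^{p\times r}$ with rows $E_i$, define
$$\nu(E):=\max_{D\in\mathcal D,\ i\in[p]}\|DE_i\|_2,\qquad\psi(E):=\|E\|_{(k)}+\nu(E).$$

Finally, for a Gaussian $\Gamma\in\mathbb R^{p\times r}$, call a row $\gamma$ *good* if $m\sum_{l\le t}\gamma_l^2\le4(t+L)$ for all $t\le r$. Let $\Gamma^\circ$ be $\Gamma$ with all other rows set to zero.

**Lemma 4.**

*(a) For fixed $X\in\mathbb R^{p\times q}$ and Gaussian $\Gamma''\in\mathbb R^{q\times p}$, we have $\mathbb EK(X\Gamma'')\le C\kappa\|X\|_{(k)}$.*

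*(b) For Gaussian $\Gamma\in\mathbb R^{p\times r}$, we have $\mathbb E\psi(\Gamma^\circ)+\mathbb E\|\Gamma-\Gamma^\circ\|\le C\kappa$.*

*(c) With probability at least $1-2e^{-m/2}$ over $A$, we have $\|A^\top\|_{(k)}\le C$ and*
$$\Lambda(A):=\mathbb E_\Gamma\max_{\|U\|\le1,\ D\in\mathcal D}N\big(A^\top UD(\Gamma^\circ)^\top\big)\le C\kappa\sqrt r.$$

*Proof.* (a) Put $\tau=\|X\|_{(k)}$. Each entry of $X\Gamma''$ has variance at most $\tau^2/m$. The $[k]$-norm of each line is $\tau$-Lipschitz in $\Gamma''$, and has mean at most $C\tau\kappa$ by (T4). By (T1), maximizing over the $2p$ lines adds at most $\tau\sqrt{2\log(2p)/m}\le C\tau\kappa$. The remaining term of $K$ is bounded by (9).

(b) Since $\mathbb Ee^{\zeta^2/4}=\sqrt2$ for $\zeta\sim N(0,1)$, a row fails to be good with probability at most
$$\sum_{t\ge1}2^{t/2}e^{-t-L}\le2e^{-L}\le k/p.$$
Let $b$ be the number of such rows, so that $\mathbb Eb\le k$. Splitting them into groups of at most $k$ gives
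$$\|\Gamma-\Gamma^\circ\|^2\le(1+b/k)\,\|\Gamma\|_{(k)}^2.$$
Cauchy–Schwarz, (T2) and (7) yield $\mathbb E\|\Gamma-\Gamma^\circ\|\le C\kappa$.

For a good row $\gamma$ and $D\in\mathcal D$, summation by parts, with $D_{r+1}=0$, gives
$$\|D\gamma\|_2^2=\sum_{t=1}^r(D_t^2-D_{t+1}^2)\sum_{l\le t}\gamma_l^2\le\frac4m\big(\|D\|_F^2+LD_1^2\big)\le32\kappa^2.$$
Together with (7), this bounds $\mathbb E\psi(\Gamma^\circ)$.

(c) The first assertion follows from (7) and (T1).

For the second, fix $E\in\mathbb R^{p\times r}$ and let $\chi(X)=\max_{D\in\mathcal D}N(XDE^\top)$. By (8), $\chi(F)\le2\sqrt r\,\psi(E)$ whenever $\|F\|\le1$.

For each $D$, the function $N(\Gamma DE^\top)$ has mean at most $C\kappa\sqrt r\,\nu(E)$ by (9). It is $2\sqrt k\,\|E\|_{(k)}$-Lipschitz in $\Gamma$ by (8). Since $|\mathcal D|\le8^r$, (T1) gives $\mathbb E\chi(\Gamma)\le C\sqrt r\,\psi(E)$. By Lemma 3,
$$\mathbb E_A\max_{\|U\|\le1,\ D\in\mathcal D}N(A^\top UDE^\top)\le C\sqrt r\,\psi(E).$$

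Averaging over $E=\Gamma^\circ$ gives $\mathbb E\Lambda(A)\le C\kappa\sqrt r$. By (8), $\Lambda$ is Lipschitz with constant at most $2\sqrt k\,\mathbb E\|\Gamma^\circ\|_{(k)}\le C\kappa\sqrt r$. Apply (T1). ∎

### A.3 One Round of Storage

**Lemma 5.** *Let $A,B$ be independent, and let $\kappa$ be a sufficiently small absolute constant. With probability at least $1-6e^{-cm}$, the following holds. For every $H\in\mathbb R^{p\times p}$ whose lines have Euclidean norm at most one, and which satisfies $\|H\|_F\le\sqrt r$ and $\|H\|\le\sqrt k$, there exists $W$ with*
$$K(A^\top WB-H)\le\tfrac12,\qquad\|W\|_F\le C\sqrt m.$$

*Proof.* **Step 1: the random events.** We apply Lemma 2 four times, with norms that do not depend on $H$.

For $A$, use $\phi_1=K$ on $\mathbb R^{p\times p}$ and $\phi_2=\psi$ on $\mathbb R^{p\times r}$. Lemma 4(a), applied to $I_p$ and to $A^\top$, together with (7), gives $\mathbb E\bar\phi_1(\Xi)\le C\kappa$. Lemma 4(b) and (2) give the same bound for $\bar\phi_2$.

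Next fix $A$ of rank $m$ satisfying Lemma 4(c). Let $\mathcal U$ be the set of pairs $(U,D)$ such that $U\in\mathbb R^{m\times r}$, $\|U\|\le288$, $D\in\mathcal D$, and all rows of $A^\top UD$ have norm at most $2$. For $B$, use the norms
$$\phi_3(E)=K(A^\top E^\top)\quad\text{on }\mathbb R^{p\times m},$$
$$\phi_4(E)=\psi(E)+\max_{(U,D)\in\mathcal U}K(A^\top UDE^\top)\quad\text{on }\mathbb R^{p\times r}.$$

Lemma 4(a) gives $\mathbb E\phi_3(\Gamma)\le C\kappa$. For $(U,D)\in\mathcal U$, the rows of $A^\top UDE^\top$ have $[k]$-norm at most $2\|E\|_{(k)}$. Its columns have $[k]$-norm at most $288\|A^\top\|_{(k)}\nu(E)$. Therefore
$$\mathbb E\bar\phi_4(\Gamma)\le C\,\mathbb E\psi(\Gamma^\circ)+\frac{288\,\Lambda(A)}{\sqrt r}+\mathbb E\|\Gamma-\Gamma^\circ\|\le C\kappa.$$

By (2), all four applications are valid with a common $\omega=C\kappa$, provided that $\omega\le10^{-3}$. The total failure probability is at most $2e^{-m/2}+4e^{-m\omega^2/2}$. Work on the complementary event.

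Given $H$, write $H=H_1+H_2$, where $H_1$ keeps the $r$ largest singular values.

**Step 2: the small singular values.** Since $\|H\|_F\le\sqrt r$, we have $\|H_2\|\le1$, and hence $\|H_2\|_\flat\le1$. The event for $\phi_1$ gives $U_0\in\mathbb R^{m\times p}$ with $\|U_0\|\le288$ and $K(A^\top U_0-H_2)\le864\omega$.

Apply the event for $\phi_3$ to $U_0^\top/288$. It gives $V_0\in\mathbb R^{m\times m}$ with $\|V_0\|\le288$ and
$$K\big(A^\top(V_0^\top B-U_0/288)\big)\le864\omega.$$
Thus $W_2=288V_0^\top$ satisfies $K(A^\top W_2B-H_2)\le C\kappa$ and $\|W_2\|_F\le C\sqrt m$.

**Step 3: the large singular values.** Write $H_1=F_0D_0G^\top$, where $F_0,G\in\mathbb R^{p\times r}$ consist of singular vectors of $H$ and $D_0=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Set
$$D=\operatorname{diag}(\lfloor\sigma_l\rfloor+1)\in\mathcal D,\qquad F=F_0D_0D^{-1}.$$
Then $H_1=FDG^\top$ and $\|F\|,\|G\|\le1$. The rows of $FD=HG$ have norm at most $1$. The rows of $GD=H^\top F_0+G(D-D_0)$ have norm at most $2$.

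The event for $\phi_2$ gives $U$ with $\|U\|\le288$ such that $E=A^\top U-F$ satisfies $\psi(E)\le864\omega\le1$. Since $A^\top UD=FD+ED$, we have $(U,D)\in\mathcal U$.

The event for $\phi_4$ gives $V$ with $\|V\|\le288$ such that $E'=B^\top V-G$ satisfies $\phi_4(E')\le864\omega$. Put $W_1=UDV^\top$. Then $\|W_1\|_F\le C\sqrt r$, and
$$A^\top W_1B-H_1=EDG^\top+A^\top UDE'^\top.$$

The second term has $K$-norm at most $\phi_4(E')$. The rows of the first term have norm at most $\nu(E)$, and its columns have $[k]$-norm at most $2\|E\|_{(k)}$. By (8), its $N$-norm is at most $2\sqrt r\,\|E\|_{(k)}$. So its $K$-norm is at most $2\psi(E)$.

It follows that $W=W_1+W_2$ satisfies $K(A^\top WB-H)\le C\kappa$. Choose $\kappa$ so that this is at most $1/2$ and $\omega\le10^{-3}$. ∎

### A.4 Proof of Theorem 1

First let $A,B$ be independent. If $r<\log(ep)$, set $k=0$. In either case, $x=k+1$ satisfies $x\le m$ and $x\log(ep/x)>r$. Using $\log y\le\sqrt y$, we get
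$$\frac{\kappa^2m}{2}\le x\log(ep/x)\le x\log(ep/m)+\sqrt{xm}.$$
Therefore
$$k+1\ge\frac{cm}{\log(ep/m)}.\tag{10}$$
If $k=0$, then $W=0$ proves the theorem, since $\|T\|_\infty\le\ell(T)$. So assume $k\ge1$, and work on the event of Lemma 5.

**Truncation.** Suppose that $K(M)\le1$, and let $H$ keep the entries of $M$ exceeding $k^{-1/2}$ in absolute value. Each line of $H$ has fewer than $k$ nonzeros. Moreover, $H$ has fewer than $kr$ nonzeros in total, since any $kr$ of them would give $N(M)>\sqrt r$.

Consequently, the lines of $H$ have Euclidean norm at most one, and $\|H\|_F\le\sqrt r$. Its lines have $\ell_1$ norm at most $\sqrt k$, so $\|H\|\le\sqrt k$ by the Schur test. Thus Lemma 5 applies to $H$.

**Iteration.** Normalize $T$ so that $K(T)=1$, and set $T_0=T$. Given $T_j$ with $K(T_j)\le1$, truncate it to $H_j$ and take $W_j$ from Lemma 5. Define
$$T_{j+1}=2(H_j-A^\top W_jB),$$
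so that $K(T_{j+1})\le1$. For $W=\sum_{j\ge0}2^{-j}W_j$, telescoping gives
$$T-A^\top WB=\sum_{j\ge0}2^{-j}(T_j-H_j).$$

Undoing the normalization, we obtain
$$\|T-A^\top WB\|_\infty\le\frac{2K(T)}{\sqrt k},\qquad\|W\|_F\le C\sqrt m\,K(T).$$
Since $K(T)\le\sqrt{m/r}\,\ell(T)\le C\ell(T)$, the independent case follows from (10).

**The case $B=A$.** For $m=1$, take $W=0$. Otherwise let $m'=\lfloor m/2\rfloor$. Two disjoint blocks of $m'$ rows of $A$, multiplied by $\sqrt{m/m'}$, are independent matrices with $N(0,1/m')$ entries. Apply the independent case to them. Multiply the resulting memory by $m/m'\le3$, and place it in the corresponding off-diagonal block of an otherwise zero $m\times m$ matrix. ∎

## B Proofs for Section 4

*Proof of Theorem 2.* Work on the event of Theorem 1. Let $Z$ be any matrix, let $\Omega$ be $(s,\Delta)$-distributed, and set $T=\operatorname{sign}(Z_\Omega)$. Then $\ell(T)^2\le\Delta+s/m$.

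Since $m\ge\max\{\Delta,\sqrt s\}$, the memory $W$ for $T$ satisfies
$$\|A^\top WB-T\|_\infty^2\le C\Big(\frac{\Delta\log(ep/\Delta)}m+\frac{s\log(ep^2/s)}{m^2}\Big)\le\frac1{16},$$
provided that $m/m_*$ is a large enough constant. Hence
$$\|Z_\Omega\|_1=\langle T-A^\top WB,Z\rangle+\langle W,AZB^\top\rangle\le\tfrac14\|Z\|_1+C\sqrt{s+\Delta m}\,\|AZB^\top\|_F.$$

Now suppose that $\|\hat X\|_1\le\|X\|_1$. Take $Z=\hat X-X$, and let $\Omega$ attain $\operatorname{tail}(X)$. The triangle inequality gives $\|Z\|_1\le2\|Z_\Omega\|_1+2\operatorname{tail}(X)$. Combining the two bounds,
$$\|Z\|_1\le4\operatorname{tail}(X)+C\sqrt{s+\Delta m}\,\|AZB^\top\|_F.\tag{11}$$

A solution of (1) satisfies $\|\hat X\|_1\le\|X\|_1$ and $\|AZB^\top\|_F\le2\eta$, which proves the theorem. ∎

## C Proofs for Section 5

*Proof of Theorem 3.* Take $s=\Delta p$, for which $m_*\le2\sqrt{\Delta p\log(ep/\Delta)}$. Then (11) holds with $B=A$, except with probability $6e^{-cm}$.

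By (T1) and (T3), we also have $\|A\|\le3\sqrt{p/m}$ and $\max_i\|a_i\|_2\le2$, except with probability $(p+1)e^{-m/2}\le2e^{-cm}$. Fix an $A$ with these properties.

The vectors $u_i=A^\top a_i$ satisfy $\|u_i\|_2^2\le36p/m$. Entry $(i,j)$ of $A^\top(S-A\Sigma A^\top)A$ is the centered average of the variables $\langle u_i,\xi_l\rangle\langle u_j,\xi_l\rangle$. These are independent and subexponential, with norm at most $Cp/m$. For $n\ge\log p$, Bernstein's inequality [24] and a union bound show that all entries have absolute value at most $\lambda$, with probability at least $1-1/p$.

On this event $\Sigma$ is feasible, and we finish with the usual compatibility argument [5]. For $Z=\hat\Sigma-\Sigma$,
$$\|AZA^\top\|_F^2=\langle Z,A^\top AZA^\top A\rangle\le2\lambda\|Z\|_1.$$
Since $\operatorname{tail}(\Sigma)=0$ and $m\le p$, (11) gives $\|Z\|_1^2\le C\Delta p\,\|AZA^\top\|_F^2$. Therefore $\|Z\|_1\le C\Delta p\,\lambda$. ∎

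## D Proofs for Section 6

We use two spaces $V$ of matrices, each with a number of cells $d$ and a sparsity $b$:

- all $p\times p$ matrices, with $(d,b)=(p^2,s)$;
- matrices supported on the first row, with $(d,b)=(p,\Delta)$.

In either case, put $t=\lceil b/4\rceil$. Let $\mathcal X\subset V$ consist of the $\{0,\pm1\}$-matrices with exactly $t$ nonzeros, at most $\Delta$ per line.

**Lemma 6.** *Let $p\ge12$. There is an absolute constant $\gamma>0$ such that every $\ell_1$ ball of radius $\gamma t$ centered in $\mathcal X$ contains at most a fraction $e^{-h}$ of $\mathcal X$, where $h=\frac b{48}\log(ed/b)$.*

*Proof.* Place the nonzeros one at a time. In the first case, fewer than $s/4$ have been placed before any step. Hence at most $p/4$ rows and $p/4$ columns are saturated, and at most $p^2/4$ cells are occupied. At least $d/4$ cells remain available. This bound also holds in the second case.

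Counting signs and dividing by the number of orders,
$$|\mathcal X|\ge\frac{(d/2)^t}{t!}\ge(u/2)^t,\qquad u:=d/t\ge3.$$

The number of integer vectors in $\mathbb R^d$ with $\ell_1$ norm at most $j=\lfloor\gamma t\rfloor$ is at most
$$\binom{2d+j}{j}\le(3eu/\gamma)^{\gamma t}.$$
For $u\ge3$, we have $\log(u/2)\ge\frac16\log(eu)$. For a small absolute $\gamma$, we also have $\gamma\log(3eu/\gamma)\le\frac1{12}\log(eu)$. The fraction is therefore at most $\exp(-\frac t{12}\log(eu))\le e^{-h}$. ∎

*Proof of Theorem 4.* By adjusting $c$, assume that $p\ge12$. By Lemma 6, a maximal subset of $\mathcal X$ with pairwise distances greater than $\gamma t$ has at least $e^h$ elements.

Let $\Phi X=AXB^\top$, let $\mathcal B$ be the unit $\ell_1$ ball of $V$, and set $\rho=\gamma t/(2C_0+2)$. For $X\in\mathcal X$, every matrix in $X+\rho\mathcal B$ has tail at most $\rho$. Its sketch is therefore decoded to within $\gamma t/2$ of $X$.

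It follows that the sets $\Phi(X+\rho\mathcal B)$ are disjoint as $X$ ranges over the separated subset. They all lie in $(t+\rho)\Phi\mathcal B$. Comparing volumes in $\Phi V$ gives
$$h\le\dim(\Phi V)\log(1+t/\rho)\le C\dim(\Phi V)\log(2C_0).$$
The dimension is at most $m^2$ in the first case and at most $m$ in the second. These bounds give the two terms of $m_*$. ∎

*Proof of Theorem 5.* We may assume that $A$ has at most $m$ orthonormal rows, so that $\sum_i\|a_i\|_2^2\le m$.

Let $p'=\lfloor p/2\rfloor$. Use the first case of Lemma 6 with dimension $p'$, line sparsity $\Delta-1$ and total sparsity $(\Delta-1)p'$. Then $t\asymp\Delta p$ and $h\ge c\Delta p\log(ep/\Delta)$.

Draw $X$ uniformly from $\mathcal X$. For $0<\delta\le1/(2\Delta)$, set
$$\Sigma_X=I+\delta\bar X,\qquad\bar X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},$$
padding $\bar X$ with zeros if $p$ is odd. Since $\|\delta\bar X\|\le1/2$, we have $\Sigma_X\in\mathcal P_\Delta$.

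By symmetry, the entries of $X$ are centered and uncorrelated, with second moment $t/p'^2$. Hence
$$\mathbb E\|A\bar XA^\top\|_F^2\le\frac{4t}{p'^2}\sum_{i,j\le p'}\|a_i\|_2^2\,\|a_{p'+j}\|_2^2\le\frac{4tm^2}{p'^2}.$$

For symmetric $M$ with $\|M\|\le1/2$, we have $\mathrm{KL}(N(0,I+M)\,\|\,N(0,I))\le\frac12\|M\|_F^2$. So the mutual information $J$ between $X$ and the observations satisfies $J\le2n\delta^2tm^2/p'^2$. Choose
$$\delta=c\min\Big\{\frac pm\sqrt{\frac{\log(ep/\Delta)}n},\ \frac1\Delta\Big\},$$
with $c$ small enough that $J\le h/4$.

Let $\hat X$ be the block of $\hat\Sigma/\delta$ corresponding to $X$. By Lemma 6, a ball of radius $\gamma t/2$, with any center, has prior probability at most $e^{-h}$. Fano's inequality therefore gives, for $p\ge C$,
$$\mathbb P\big(\|\hat X-X\|_1\le\gamma t/2\big)\le\frac{J+\log2}{h}\le\frac12.$$
Thus for some $X$ we have $\|\hat\Sigma-\Sigma_X\|_1\ge\gamma t\delta/2$ with probability at least $1/2$. ∎

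## E Technical Lemmas

Facts (T1)–(T5) are standard; see [4, 24]. Here $\Gamma$ is a Gaussian matrix, with entry variance $1/m$.

**(T1) Concentration.** If $g$ is $\tau$-Lipschitz in the Frobenius norm, then
$$\mathbb P\big(g(\Gamma)>\mathbb Eg(\Gamma)+u\big)\le e^{-mu^2/(2\tau^2)}.$$
For $M$ such functions, $\mathbb E\max_ig_i(\Gamma)\le\max_i\mathbb Eg_i(\Gamma)+\tau\sqrt{2\log M/m}$.

**(T2) Second moments.** Every seminorm satisfies $\mathbb E\chi(\Gamma)^2\le3(\mathbb E\chi(\Gamma))^2$. Indeed, if its Lipschitz constant is $\tau$, its variance is at most $\tau^2/m$ and its mean is at least $\tau\sqrt{2/(\pi m)}$.

**(T3) The Chevet–Gordon inequality.** Let $\mathcal S,\mathcal T$ be bounded symmetric sets. Write $w$ for Gaussian width and $\operatorname{rad}$ for Euclidean radius. Then
$$\mathbb E\sup_{x\in\mathcal S,\ y\in\mathcal T}x^\top\Gamma y\le\frac{w(\mathcal S)\operatorname{rad}(\mathcal T)+w(\mathcal T)\operatorname{rad}(\mathcal S)}{\sqrt m}.$$
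In particular, a Gaussian $A$ with $m$ rows satisfies $\mathbb E\|AF\|\le\|F\|+\|F\|_F/\sqrt m$.

**(T4) Largest coordinates.** If $\zeta_1,\dots,\zeta_d$ are centered Gaussian variables with variances at most $v^2$, with arbitrary dependence, then $\mathbb E\|\zeta\|_{[k]}\le2v\sqrt{k\log(ed/k)}$. This follows by applying Jensen's inequality to
$$\exp\Big(\frac{\|\zeta\|_{[k]}^2}{4kv^2}\Big)\le\frac1k\sum_{i=1}^de^{\zeta_i^2/(4v^2)}.$$

**(T5) The Sudakov–Fernique inequality.** If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup_uX_u\le\mathbb E\sup_uY_u$. In particular, increasing the covariance of a centered Gaussian vector cannot decrease its expected seminorm.

**(T6) The Araki–Yamagami inequality [1].** For real matrices $X,X'$ of the same shape,
$$\big\|(XX^\top)^{1/2}-(X'X'^\top)^{1/2}\big\|_F\le\sqrt2\,\|X-X'\|_F.$$
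The rectangular case follows from the square case by padding with zeros.
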